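# Private Set Union with Unbounded Contributions: Releasing the Stable Core

Claude

*Autonomous unpublished manuscript*

## Abstract

When bags can be arbitrarily large, a differentially private set union algorithm may be unable to report even an item that every user holds. We show that one natural part of the union can still be released. Call a group of users *$t$-stable* if deleting fewer than $t$ of them never changes the union of their bags. For datasets of at most $n$ users, $\varepsilon\le1$ and $\delta\le 1/n$, we give an $(\varepsilon,\delta)$-differentially private algorithm that always reports a subset of the union, and always reports every item of every $t$-stable group, where $t=\tilde O(\log^2 n\,\log^2(1/\delta)/\varepsilon)$. The bags may be infinite, and the users outside the group are arbitrary.

When $\delta\le 1/n^2$, the algorithm is instance-optimal, up to a polylogarithmic factor in $\varepsilon$, among algorithms that report a union of whole bags: on every dataset, its output contains the competitor's output with high probability. Both results extend to every closure operator, including linear span and generated subgroups and ideals, with no dependence on dimension. For example, a $d$-dimensional subspace is contained in the released span once the data includes $d+t$ of its vectors in general position. We do not claim that the algorithm is computationally efficient.

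## 1 Introduction

In private set union every user owns a bag of items, and the task is to publish as many of these items as possible, and no others. If the bags are singletons, one algorithm is optimal on all datasets [Cohen et al., 2021, Desfontaines et al., 2022]. Dick et al. [2025] asked whether this remains true for bags of up to $k$ items, and showed that it does not. On towers of nested bags, the achievable fraction of the per-dataset optimum vanishes as $k$ grows.

Very large bags arise naturally. Computing the span of the users' vectors, the subgroup generated by their group elements, or the consequences of their axioms is a set union problem in which the bags are typically exponentially large or infinite (Section 4.2). We therefore ask: *what can a single private algorithm release, on every dataset, when there is no contribution bound at all?*

A dataset is a finite set $D$ of users, and user $u$ has a bag $B_u\subseteq\mathcal X$. Bags may coincide and may be infinite. For a set $S$ of users, let $U(S)=\bigcup_{u\in S}B_u$, and let $\mathrm c(x,S)$ be the number of users in $S$ who hold $x$. We write $S+e$ and $S-e$ for adding and removing a user $e$. We say that $S$ *covers* $e$ if $B_e\subseteq U(S)$.

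**Definition 1.1** (Differential privacy [Dwork et al., 2006]). *An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]+\delta$ for every event $E$ whenever $D$ and $D'$ differ by adding or removing one user.*

**Definition 1.2** (Set union algorithms). *$M$ is a* set union algorithm *if $M(D)\subseteq U(D)$ always. It is a* whole-bag algorithm *if its output always equals $U(S)$ for some $S\subseteq D$.*

Only $U(S)$ is published, not $S$. For linear span, a whole-bag algorithm is one whose output is spanned by input vectors.

**Definition 1.3** (Stable sets and cores). *A set $S$ of users is* $t$-stable *if every item of $U(S)$ is held by at least $t$ users of $S$. Equivalently, deleting fewer than $t$ users from $S$ never changes $U(S)$. A union of $t$-stable sets is $t$-stable, so $D$ has a largest $t$-stable subset, its* $t$-core *$K_t(D)$.*

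If the entire dataset is stable, the test of Dwork and Lei [2009] releases its union, but a single outlier defeats that test. Passing to the core discards the outliers. However, $U(K_t(D))$ is not a stable function of $D$, since one deletion can start a cascade that empties the core.

The usual remedy gives each item a noisy threshold, at a cost proportional to $1/\varepsilon$ times the logarithm of the number of competing items. This is too expensive here. The instance that encodes $d+t$ vectors in general position in dimension $d>t$ has $\binom{d+t}{t+1}\ge 2^t$ items of count $t+1$, all with different holders. The noise then grows at least as fast as the counts.

### 1.1 Main results

We first record two limitations, which identify the core as the right target.

**Theorem 1.1** (Informal impossibility results). *On a dataset $D$ of $n$ users, an $(\varepsilon,\delta)$-DP whole-bag algorithm reports an item outside $U(K_t(D))$ with probability at most $n\delta e^{\varepsilon t}$ (Theorem 2.1). Without a contribution bound, no $(\varepsilon,\delta)$-DP set union algorithm can guarantee to report an item held by all $n$ users with probability above $2n\delta$ (Theorem 2.2).*

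Our main result is that the whole core can be released.

**Theorem 1.2** (Informal achievability result). *Let $\varepsilon\le1$ and $\delta\le1/n$. For*
$$t=O\!\left(\varepsilon^{-1}\log^2 n\,\log\log n\,\log^2(1/\delta)\right)$$
*there is an $(\varepsilon,\delta)$-DP whole-bag algorithm $M$, for datasets of at most $n$ users with arbitrary bags, such that $U(K_t(D))\subseteq M(D)\subseteq U(D)$ with probability one (Theorem 3.1).*

Even $t$ copies of one singleton bag require $t\ge\varepsilon^{-1}\ln(\varepsilon/\delta)$, by group privacy. So for $\delta\le\varepsilon^2$ the threshold is optimal up to polylogarithmic factors. Combining the two theorems gives optimality on each dataset separately.

**Theorem 1.3** (Informal instance optimality). *Suppose also that $\delta\le1/n^2$, and let $\varepsilon'=\varepsilon/\mathrm{polylog}(n,1/\delta)$. For every $(\varepsilon',\delta)$-DP whole-bag algorithm $A$ and every dataset $D$ of at most $n$ users, $A(D)\subseteq M(D)$ with probability at least $1-\delta^{1/4}$ (Theorem 4.1).*

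The competitor $A$ may be designed for $D$. Since the conclusion is a containment, it holds for all monotone utility functions at once.

**Theorem 1.4** (Informal result for closure operators). *Under the assumptions of Theorem 1.2, and for every closure operator, one can privately release a closed set that lies inside the closure of the data and contains the closure of every subdataset whose closure survives any $t-1$ deletions. The value of $t$ does not depend on the operator (Theorem 4.2).*

In other words, the stability test extends from stable datasets to stable subdatasets hidden among arbitrary other data. In Section 4.3 we approximate all the cores together within the same privacy budget.

**Techniques.** Our algorithm repeatedly deletes *clusters*, which are weighted sets of users that every sufficiently stable set either misses or almost contains. The holders of a rare item form a cluster. The main combinatorial step (Lemma 3.5) shows that more than $n^{O(\log\log n)}$ essentially different clusters always yield a cluster of higher order, whose weight is spread twice as widely. This can happen only $O(\log n)$ times. We delete higher orders more aggressively, so the algorithm faces few choices at each step, however many items there are.

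These forced deletions use hard cutoffs, which one user can influence. A monotone coupling shows that the algorithm forgets this influence (Lemma 3.8).

**A note about scope.** The bound $n$ is public, and enters only through logarithms. A user who holds an item that nobody else holds is outside the 2-core. For ordinary bags of bounded size, algorithms that split bags can therefore report much more than any whole-bag algorithm. Our results are aimed at the regime where their dependence on $k$ is prohibitive. We have not optimized the logarithmic factors, and the algorithm searches over exponentially many sets of users.

### 1.2 Related work

Algorithms for private set union go back to Korolova et al. [2009] and Gopi et al. [2020]. Recent work includes Chen et al. [2025], Dick et al. [2026] and Harrison and Manurangsi [2026]. These algorithms cap or down-weight large bags. Knop and Steinke [2023] allow unbounded bags but estimate only the size of the union. Dick et al. [2025] rule out instance optimality against all set union algorithms, and Theorem 2.2 is a variant of their tower argument. Other restricted forms of instance optimality appear in Asi and Duchi [2020] and Dick et al. [2023].

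Releasing a stable answer is due to Dwork and Lei [2009] and Thakurta and Smith [2013]. Singhal and Steinke [2021] use stability to recover a subspace that holds most of the points. For arbitrary data of rank $d$, Kaplan et al. [2025] efficiently release a subspace of the span that misses $O(d^2\log(d/\delta)/\varepsilon)$ vectors, and Moran and Yan [2026] obtain nearly linear dependence on the dimension for learning subspaces and Littlestone classes. Worst-case guarantees of this kind must allow $\Omega(d/\varepsilon)$ lost vectors when $\delta\ll\varepsilon$. For large $d$ and small $\varepsilon$ they therefore say nothing about a subspace supported by only $d+t$ vectors.

Core numbers of graphs can be released with logarithmic additive error by giving each vertex a noisy threshold [Dhulipala et al., 2025]. Section 4.3 gives a hypergraph analogue whose error does not depend on the number of vertices. The last step of our privacy proof follows the charging argument of Gupta et al. [2010] for private set cover; see also Kaplan et al. [2021] and Cohen and Lyu [2023]. Lemma 3.7 uses the standard coupling of attractive particle systems [Liggett, 1985].

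## 2 Impossibility results

Our first result confines whole-bag algorithms to the core.

**Theorem 2.1.** *For every $(\varepsilon,\delta)$-DP whole-bag algorithm $A$, every dataset $D$ and every integer $t\ge1$,*
$$\Pr\big[A(D)\not\subseteq U(K_t(D))\big]\le |D|\,\delta\, e^{\varepsilon t}.$$

*Proof.* Let $S_0=D$. While $S_r$ is not $t$-stable, choose an item $x_r$ with $1\le \mathrm c(x_r,S_r)<t$, let $R_r$ be its holders in $S_r$, and put $S_{r+1}=S_r\setminus R_r$. The last set is $t$-stable, so it lies in $K_t(D)$.

Let $E_r$ be the event that the output contains $x_r$ but none of $x_0,\dots,x_{r-1}$. A union of bags that avoids $x_0,\dots,x_{r-1}$ uses only users of $S_r$. Hence $E_r$ has probability zero on input $D\setminus R_r$. By group privacy, its probability on $D$ is at most $|R_r|\delta e^{\varepsilon t}$.

If no $E_r$ occurs, the output uses only users of the last set. The $R_r$ are disjoint, so a union bound finishes the proof. $\square$

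The next result explains why the competitors in Theorem 1.3 must be restricted.

**Theorem 2.2.** *Let $\mathcal X$ be infinite, let $0<\delta<1$, and let $M$ be an $(\varepsilon,\delta)$-DP set union algorithm with no contribution bound. For every $n$ there is a dataset $D$ of $n$ finite bags with a common item such that $\Pr[M(D)\ne\emptyset]\le2n\delta$.*

*Proof.* Let $Q=\lceil e^\varepsilon/\delta\rceil$. Fix a set $B_{n+1}$ of size $Q^n$ and put $B_0=\emptyset$. Let $D$ be a uniformly random chain $B_1\subset\dots\subset B_n\subset B_{n+1}$ with $|B_r|=Q^{r-1}$, the users holding $B_1,\dots,B_n$. A nonempty output lies in $B_r$ but not in $B_{r-1}$ for some $r\le n$. Call this event $E_r$.

Run $M$ without user $r$, and condition on its output and on the other bags. Any fixed item outside $B_{r-1}$ then belongs to $B_r$ with probability at most $1/Q$. So this output satisfies $E_r$ with probability at most $1/Q$. Applying privacy to each chain and averaging, $M(D)$ satisfies $E_r$ with probability at most $e^\varepsilon/Q+\delta\le2\delta$. Sum over $r$ and fix a chain that is no better than average. $\square$

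A competitor designed for this dataset can apply the optimal single-item rule to the common item. It reports that item with certainty already at $\varepsilon'=O(\log(1/\delta)/n)$. Thus, when $\delta=1/n^2$, no polylogarithmic advantage in $\varepsilon$ lets one algorithm match all set union algorithms.

## 3 An algorithm that releases the core

Fix $n\ge4$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. All sets of users in this section have size at most $n$. The combinatorial parameters are
$$I=\lceil\log_2n\rceil+1,\qquad z=\frac1{16I},\qquad C=\lceil2\log_2(1/z)\rceil,\qquad N=(2n)^C.$$
The privacy parameters are
$$\lambda=\ln\frac2\delta,\qquad \eta=\frac{\varepsilon}{2(\lambda+1)},\qquad \Lambda=\frac{4n}\delta,\qquad w=1+\left\lceil\frac{\ln(\Lambda^2NI)}{\eta}\right\rceil .$$
Finally, let $W=Iw$ and $t_0=(32I+1)W+1$. Then
$$W=O\!\left(\frac{\log n\,\log(1/\delta)}{\varepsilon}\big(\log(1/\delta)+\log n\log\log n\big)\right),\qquad t_0=O(W\log n).$$

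**Theorem 3.1.** *For every integer $t\ge t_0$ there is an $(\varepsilon,\delta)$-DP algorithm $M_t$, on datasets of at most $n$ users with arbitrary bags, that always outputs $U(S)$ for a set $S$ with*
$$K_t(D)\subseteq S\subseteq K_{t-W}(D).$$

For the rest of the section fix $t\ge t_0$. For $0\le i\le I$ define
$$\ell_i=t-1-W+iw,\qquad z_i=z/2+8iz^2 .$$
Thus $\ell_I=t-1$, $z_I=z$ and $W/\ell_0\le z_0$. A *level* is an integer $\ell\in[\ell_0,\ell_I]$. Every level satisfies $1\le \ell-W\le\ell_0$.

### 3.1 Clusters and clean sets

A set $F$ of users is *$j$-stable over $T$* if every item of $U(F)\setminus U(T)$ has at least $j$ holders in $F$. Ordinary stability is the case $T=\emptyset$. Weight functions on users are extended by zero, and $\mu(F)$ denotes $\sum_{u\in F}\mu(u)$.

**Definition 3.1** (Cluster). *Let $0\le i\le I$ and let $\ell$ be a level. An* $(i,\ell)$-cluster *of $S$ is a pair $(J,\mu)$, where $\emptyset\ne J\subseteq S$, $\mu:J\to[0,2^{-i}]$ and $\mu(J)\le1$, such that for every nonempty $F\subseteq J$:*

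*(a) $F$ is not $(\ell+1)$-stable over $S\setminus J$;*

*(b) if $F$ is $(\ell-W)$-stable over $S\setminus J$, then $\mu(F)\ge1-z_i$.*

We call $i$ the *order*. Condition (a) makes $J$ safe to delete, and condition (b) says that $J$ survives nearly whole or not at all. An $(i,\ell)$-cluster is also an $(i,\ell')$-cluster for every level $\ell'\ge\ell$.

**Lemma 3.2.** *Let $(J,\mu)$ be an $(i,\ell)$-cluster of $S$.*

1. *No user of $J$ is covered by $S\setminus J$.*
2. *Let $X\subseteq S$ be $j$-stable over some $T\subseteq S\setminus J$, with $X\cap J\neq\emptyset$. Then $j\le\ell$. If also $j\ge\ell-W$, then $\mu(X)\ge1-z_i$.*
3. *(Restriction.) If $X\subseteq S$ meets $J$, then $(J\cap X,\mu|_{J\cap X})$ is an $(i,\ell)$-cluster of $X$.*
4. *(Lifting.) Let $e\notin S$. If $S\setminus J$ covers $e$, then $(J,\mu)$ is an $(i,\ell)$-cluster of $S+e$. If it does not and $\ell<\ell_I$, then $(J+e,\mu)$ is an $(i,\ell+1)$-cluster of $S+e$.*

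*Proof.* (1) If $S\setminus J$ covered $u\in J$, then $F=\{u\}$ would violate (a).

(2) An item outside $U(S\setminus J)$ is outside $U(T)$, and all its holders in $X$ lie in $J$. So $X\cap J$ is $j$-stable over $S\setminus J$. Now apply (a) and (b).

(3) A set that is $j$-stable over $X\setminus J$ is $j$-stable over the larger set $S\setminus J$.

(4) In the first case $U((S+e)\setminus J)=U(S\setminus J)$, so the conditions do not change. In the second case, let $F\subseteq J+e$ be nonempty and $(j+1)$-stable over $S\setminus J$, with $j\ge1$. Since $e$ holds an item outside $U(S\setminus J)$, we have $F\ne\{e\}$. Thus $F-e$ is nonempty and $j$-stable over $S\setminus J$. Taking $j=\ell+1$ gives (a), and taking $j=\ell-W$ gives (b). $\square$

**Definition 3.2** (Clean set). *A set of users is* clean *if it has no $(i,\ell_i)$-cluster for any $0\le i<I$.*

**Lemma 3.3.**

1. *Every set $X$ has a clean subset $\mathrm{Clean}(X)$ that contains all its clean subsets.*
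2. *Every $t$-stable set is clean, and every clean set is $(t-W)$-stable.*
3. *If $e\notin X$ and $\mathrm{Clean}(X)$ covers $e$, then $\mathrm{Clean}(X+e)=\mathrm{Clean}(X)+e$.*

*Proof.* (1) The empty set is clean. A cluster of $S_1\cup S_2$ restricts to a cluster of $S_1$ or of $S_2$, so a union of clean sets is clean.

(2) A $t$-stable set has no clusters, by Lemma 3.2(2). Conversely, suppose that $S$ is not $(t-W)$-stable. Then the set $J$ of holders of some item has size between $1$ and $\ell_0$. Give each of them weight $1/\ell_0$. A nonempty $F\subseteq J$ that is $j$-stable over $S\setminus J$ has $|F|\ge j$. This gives (a) at level $\ell_0$, and it gives (b) because $(\ell_0-W)/\ell_0\ge1-z_0$. So $S$ has a $(0,\ell_0)$-cluster.

(3) Let $T=\mathrm{Clean}(X)$. By Lemma 3.2(1), no cluster of $T+e$ has $J=\{e\}$. Every cluster of $T+e$ therefore restricts to one of $T$, so $T+e$ is clean. Hence $H=\mathrm{Clean}(X+e)$ contains $T+e$.

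Suppose that $H-e$ had an $(i,\ell_i)$-cluster $(J,\mu)$ with $i<I$. By restriction, $J$ misses the clean set $T$, so $(H-e)\setminus J$ covers $e$. By lifting, $(J,\mu)$ is an $(i,\ell_i)$-cluster of $H$, a contradiction. Thus $H-e$ is clean and lies in $T$. $\square$

### 3.2 A clean set has few different clusters

The *successor* of a cluster $(J,\mu)$ of $S$ is $\mathrm{Clean}(S\setminus J)$. Two clusters with weights $\mu$ and $\mu'$ are *far* if
$$\sum_u\min\{\mu(u),\mu'(u)\}\le z .$$
A *packing* is a family of pairwise far clusters. Restriction and lifting preserve farness.

**Lemma 3.4.** *Let $S$ be clean. Every cluster $(J,\mu)$ of $S$ has $\mu(J)\ge1-z$, and so is not far from itself. Two clusters of $S$ with different successors are far.*

*Proof.* Clean sets are $(\ell_0+1)$-stable. By Lemma 3.2(2), every clean subset of $S$ that meets $J$ therefore has $\mu$-weight at least $1-z$. Applying this to $S$ proves the first claim.

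Let $(J,\mu)$ and $(J',\mu')$ have successors $T\ne T'$, say with $T'\not\subseteq T$. Then $T'$ meets $J$, so $\mu(T')\ge1-z$. Since $T'$ misses $J'$, we get $\sum_u\min\{\mu(u),\mu'(u)\}\le\mu(J')\le z$. $\square$

The next lemma removes the dependence on the number of items.

**Lemma 3.5.** *Let $S$ be clean, $i<I$ and $\ell\le\ell_{i+1}$. Every packing of $(i,\ell)$-clusters of $S$ has at most $N$ members.*

*Proof.* We may take $\ell=\ell_{i+1}$. Suppose that $\{(J_a,\mu_a)\}_{a\in\mathcal F}$ is a packing of size $N+1$. We construct an $(i+1,\ell)$-cluster of $S$. If $i+1<I$, this contradicts cleanness. If $i+1=I$, it contradicts Lemma 3.4, since the total weight would be at most $n2^{-I}\le1/2$.

*Step 1: choose a dense subfamily.* Consider triples $(\mathcal G,Y,s)$ with $\emptyset\ne\mathcal G\subseteq\mathcal F$, $\emptyset\ne Y\subseteq S$ and an integer $s\ge0$. Call a triple *valid* if
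$$|Y|\le n/2^s\qquad\text{and}\qquad \mu_a(Y)\ge1-(s+1)z\quad\text{for all }a\in\mathcal G .$$
A valid triple has $s\le\log_2n$, and hence $(s+2)z<1$. By Lemma 3.4, $(\mathcal F,S,0)$ is valid. Choose a valid triple that maximizes $|\mathcal G|/|Y|^C$. Then
$$|\mathcal G|\ge|\mathcal F|/n^C\ge2^C\ge z^{-2}.$$

Let $J=\bigcup_{a\in\mathcal G}J_a$. Every nonempty subset of $J$ meets some $J_a$, and $S\setminus J\subseteq S\setminus J_a$. So Lemma 3.2(2) shows that $J$ satisfies (a).

*Step 2: if one member survives, nearly all do.* Let $F\subseteq J$ be nonempty and $(\ell-W)$-stable over $S\setminus J$. Call $a\in\mathcal G$ *dead* if $J_a\cap F=\emptyset$, and *alive* otherwise. At least one member is alive, and every alive member has $\mu_a(F)\ge1-z_i$ by Lemma 3.2(2). Let $\gamma$ be the fraction of dead members, and let $y=|Y\cap F|/|Y|$.

A dead member has $\mu_a(Y\setminus F)=\mu_a(Y)$. If there are dead members, they form a valid triple with $Y\setminus F$ and $s$. By maximality,
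$$\gamma\le(1-y)^C,\tag{1}$$
and this holds trivially if $\gamma=0$.

An alive member has $\mu_a(Y\cap F)\ge1-(s+2)z>0$, so $y>0$. Suppose that $y\le1/2$. Then the alive members form a valid triple with $Y\cap F$ and $s+1$, so $1-\gamma\le y^C$. Together with (1) this gives $1\le y^C+(1-y)^C$, which is false for $0<y<1$ and $C\ge2$. Hence $y>1/2$, and (1) gives $\gamma\le2^{-C}\le z^2$.

Let $\bar\mu$ be the average of $\mu_a$ over $a\in\mathcal G$. We have shown that every such $F$ satisfies
$$\bar\mu(F)\ge(1-\gamma)(1-z_i)\ge1-z_i-z^2.\tag{2}$$

*Step 3: the average is spread more widely.* We have $\mu_a(u)\mu_b(u)\le2^{-i}\min\{\mu_a(u),\mu_b(u)\}$. Since distinct members are far,
$$\sum_u\bar\mu(u)^2\le2^{-i}\big(z+1/|\mathcal G|\big)\le2z\cdot2^{-i}.$$
So the set $H=\{u:\bar\mu(u)>2^{-i}/3\}$ has $\bar\mu(H)\le6z$.

Define $\mu=0$ on $H$ and $\mu=\bar\mu/(1-\bar\mu(H))$ on $J\setminus H$. Then $\mu(J)\le1$, and $\mu\le2^{-i-1}$ because $6z\le1/3$. For $F$ as in Step 2, inequality (2) gives
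$$1-\mu(F)\le\frac{1-\bar\mu(F)}{1-\bar\mu(H)}\le\frac{z_i+z^2}{1-6z}\le z_{i+1}.$$
The last step uses $z_{i+1}=z_i+8z^2$ and $z_{i+1}\le z$. This is condition (b), so $(J,\mu)$ is an $(i+1,\ell)$-cluster. $\square$

### 3.3 The algorithm

For clean sets $T\subsetneq S$, let $g_{i,\ell}(S,T)$ be the largest size of a packing of $(i,\ell)$-clusters of $S$ that all have successor $T$. By Lemma 3.4, packings for different successors together form a packing. Lemma 3.5 therefore gives
$$\sum_Tg_{i,\ell}(S,T)\le N\qquad(i<I,\ \ell\le\ell_{i+1}).\tag{3}$$
Put $a_r=\Lambda e^{-\eta(r-1)}$, and define the transition weights
$$q(S,T)=\sum_{i=0}^{I-1}\sum_{r=1}^{w}a_r\,g_{i,\ell_i+r}(S,T),\qquad q(S)=\sum_Tq(S,T).$$
The choice of $w$ ensures that
$$a_1=\Lambda,\qquad I\,N\,a_w\le1/\Lambda.\tag{4}$$

---

**Algorithm 1** `CoreWalk` ($M_t$)

**Input:** A dataset $D$ of at most $n$ users.

1. Set $S\leftarrow\mathrm{Clean}(D)$.
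2. Make one of the following moves:
   - With probability $1/(1+q(S))$, stop and output $U(S)$.
   - With probability $q(S,T)/(1+q(S))$, set $S\leftarrow T$ and repeat Step 2.

---

We call Step 2 *the walk*. Its transitions depend only on the current state. Each move shrinks the state, so the walk terminates.

**Lemma 3.6.** *Every state $S$ of the walk satisfies $K_t(D)\subseteq S\subseteq K_{t-W}(D)$.*

*Proof.* States are clean, hence $(t-W)$-stable. The set $K_t(D)$ is clean, so it lies in the first state. If it lies in $S$, then it misses every cluster of $S$ by Lemma 3.2(2), and so it lies in every successor. $\square$

### 3.4 Privacy

For a clean set $S$, let $P_S$ be the distribution of the final state of the walk started at $S$. The reason for counting clusters by packings is that this makes the walk monotone.

**Lemma 3.7** (Monotonicity). *If $F\subseteq S$ are clean, then $P_F$ and $P_S$ can be coupled so that the first final state is contained in the second.*

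*Proof.* We define a walk on pairs $F\subseteq S$ of clean sets. For each $i$ and $r$, take the union over $T$ of maximum packings that define $g_{i,\ell_i+r}(S,T)$. This union is a packing. For each of its members $(J,\mu)$, include a move of weight $a_r$ to the pair
$$\mathrm{Clean}(F\setminus J)\subseteq\mathrm{Clean}(S\setminus J).$$

Members that miss $F$ leave $F$ unchanged. Members that meet $F$ restrict to a packing of clusters of $F$, and they stay distinct because no cluster of $F$ is far from itself. So for each $T'\subsetneq F$, the number $m$ of members that send $F$ to $T'$ is at most $g_{i,\ell_i+r}(F,T')$. Include a further move of weight $a_r(g_{i,\ell_i+r}(F,T')-m)$ that sends $F$ to $T'$ and leaves $S$ unchanged. Finally, stop both coordinates with weight $1$.

Choose moves in proportion to their weights. If we ignore the moves that leave a coordinate unchanged, that coordinate follows the original walk. Every move preserves the inclusion. $\square$

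Adding a user $e$ can change $\mathrm{Clean}(\cdot)$ drastically. The next lemma shows that when this happens, the walk soon deletes $e$ and forgets the difference.

**Lemma 3.8** (Forgetting). *Let $T'$ be clean and let $T=\mathrm{Clean}(T'-e)$. If $T$ does not cover $e$, then $P_{T'}$ and $P_T$ are within total variation distance $n/\Lambda=\delta/4$.*

*Proof.* If $e\notin T'$, then $T=T'$. Otherwise, consider any clean $X\subseteq T'$ that contains $e$. Since $X$ is 2-stable, $X-e$ covers $e$. So $X-e\not\subseteq T$, and $X-e$ is not clean. It therefore has an $(i,\ell_i)$-cluster $(J,\mu)$ with $i<I$.

This pair is not an $(i,\ell_i)$-cluster of the clean set $X$. By lifting, $(J+e,\mu)$ is an $(i,\ell_i+1)$-cluster of $X$. Hence the moves from $X$ that delete $e$ have total weight at least $a_1=\Lambda$, whereas stopping has weight $1$. The walk deletes $e$ at most once. Summing over steps, the walk from $T'$ stops while still containing $e$ with probability at most $1/\Lambda$.

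Let $\varphi(X)$ be the expected size of a set drawn from $P_X$. By Lemma 3.7, $\varphi$ is monotone. The first state without $e$ is a clean subset of $T$, so
$$\varphi(T')\le n/\Lambda+\varphi(T).$$
Now couple $P_T$ and $P_{T'}$ as in Lemma 3.7. Nested sets that differ have different sizes, so the final states differ with probability at most $\varphi(T')-\varphi(T)\le n/\Lambda$. $\square$

It remains to handle the time during which $e$ is covered. Call a clean set $S\not\ni e$ *covering* if it covers $e$. For such a set, $S+e$ is clean by Lemma 3.3(3), and $U(S+e)=U(S)$. We project the moves from $S+e$ by defining
$$\tilde q(S,T)=\sum_{T':\ \mathrm{Clean}(T'-e)=T}q(S+e,T'),\qquad\tilde q(S)=\sum_T\tilde q(S,T).$$

**Lemma 3.9.** *Let $S$ be covering.*

1. *If $T$ is covering, then $\tilde q(S,T)=q(S+e,T+e)=q(S,T)$.*
2. *There are numbers $\rho(S,T)\ge0$ with $\sum_T\rho(S,T)\le1/\Lambda$ such that, for all $T$,*
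$$\tilde q(S,T)\le q(S,T)\le e^\eta\,\tilde q(S,T)+\rho(S,T).$$

*Proof.* If a cluster $(J,\mu)$ of $S+e$ has successor $T'$, then $\mathrm{Clean}(T'-e)=\mathrm{Clean}(S\setminus J)$. Let $\tilde g_{i,\ell}(S,T)$ be the largest size of a packing of $(i,\ell)$-clusters of $S+e$ with $\mathrm{Clean}(S\setminus J)=T$. Clusters with different successors are far, so this number is the sum of $g_{i,\ell}(S+e,T')$ over the sets $T'$ that project to $T$. Thus $\tilde q$ is given by the formula for $q$, with $\tilde g$ in place of $g$.

By Lemma 3.2(1), every cluster of $S+e$ meets $S$. Restriction and lifting preserve farness and do not change $S\setminus J$. They give, respectively,
$$\tilde g_{i,\ell}(S,T)\le g_{i,\ell}(S,T),\qquad g_{i,\ell}(S,T)\le\tilde g_{i,\ell+1}(S,T)\quad(\ell<\ell_{i+1}).$$
Since $a_r=e^\eta a_{r+1}$, part 2 follows with $\rho(S,T)=a_w\sum_{i<I}g_{i,\ell_{i+1}}(S,T)$. The bound on $\sum_T\rho(S,T)$ comes from (3) and (4).

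Now let $T$ be covering. If a cluster $(J,\mu)$ of $S$ has successor $T$, then $S\setminus J$ covers $e$, so the cluster lifts at the same level. Hence $\tilde g_{i,\ell}(S,T)=g_{i,\ell}(S,T)$.

Finally, let $(J,\mu)$ be a cluster of $S+e$ with $\mathrm{Clean}(S\setminus J)=T$. Lemma 3.2(1) gives $e\notin J$, and Lemma 3.3(3) shows that its successor is $T+e$. So $T'=T+e$ is the only set that contributes to $\tilde q(S,T)$. $\square$

**Lemma 3.10.** *Algorithm* `CoreWalk` *is $(\varepsilon,\delta)$-DP.*

*Proof.* Fix neighbors $D$ and $D+e$. We compare three output distributions:

- $\mathbb P$, that of the algorithm on $D$;
- $\mathbb P'$, that of the algorithm on $D+e$;
- $\tilde{\mathbb P}$, that of a hybrid walk which starts at $\mathrm{Clean}(D)$ and uses $\tilde q$ at covering states and $q$ at all other states.

*The hybrid is close to the algorithm on $D+e$.* Project each state $T'$ of the walk on $D+e$ to $\mathrm{Clean}(T'-e)$. The first state projects to $\mathrm{Clean}(D)$. As long as the projection $S$ is covering, the true state is $S+e$, by Lemmas 3.3(3) and 3.9(1). During this time the projection moves exactly as the hybrid does, and stopping gives the same output. At the first projection that is not covering, apply Lemma 3.8. It follows that $\mathbb P'$ and $\tilde{\mathbb P}$ are within total variation distance $\delta/4$.

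We now compare $\tilde{\mathbb P}$ with $\mathbb P$, using the same symbols for the distributions of entire paths. A path has at most $n$ states. Its covering states, if any, form a prefix $S_0,\dots,S_m$, after which the two walks have the same transitions.

*Bounding $\tilde{\mathbb P}$ by $\mathbb P$.* Let $h(S)$ be the probability that the hybrid moves from a covering state $S$ to a state that is not covering. By Lemma 3.9 and $e^\eta-1\le2\eta$,
$$\frac{1+q(S)}{1+\tilde q(S)}\le1+2\eta\,h(S)+\frac1\Lambda .$$
Since $\tilde q(S,T)\le q(S,T)$, every path $\omega$ satisfies
$$\tilde{\mathbb P}(\omega)\le\exp\Big(2\eta\sum_{j=0}^mh(S_j)+\frac\delta4\Big)\,\mathbb P(\omega).\tag{5}$$

We claim that $\sum_{j<m}h(S_j)>s$ has hybrid probability at most $e^{-s}$, from any covering start $S_0$. This is trivial for $s<0$. For $s\ge0$ the first move must lead to a covering state, so induction on $|S_0|$ bounds the probability by $(1-h(S_0))e^{-(s-h(S_0))}\le e^{-s}$.

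Take $s=\lambda$. Outside a set of paths of $\tilde{\mathbb P}$-probability at most $\delta/2$, the factor in (5) is at most $e^{2\eta(\lambda+1)+\delta/4}=e^{\varepsilon+\delta/4}$. Since $e^{-\delta/4}p\ge p-\delta/4$ for $p\in[0,1]$, every event $E$ satisfies $\tilde{\mathbb P}(E)\le e^\varepsilon\mathbb P(E)+3\delta/4$. Hence
$$\mathbb P'(E)\le e^\varepsilon\mathbb P(E)+\delta .$$

*Bounding $\mathbb P$ by $\tilde{\mathbb P}$.* We have $q(S)\ge\tilde q(S)$. So a stop at a covering state, or a move between covering states, is no more likely under $\mathbb P$ than under $\tilde{\mathbb P}$. A path has at most one move from a covering state $S$ to a state $T$ that is not covering, and for this move
$$\frac{q(S,T)}{1+q(S)}\le e^\eta\frac{\tilde q(S,T)}{1+\tilde q(S)}+\rho(S,T).$$
Summed over all paths, the terms involving $\rho$ contribute at most $1/\Lambda$ times the expected number of states visited under $\mathbb P$. This is at most $n/\Lambda=\delta/4$. Therefore
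$$\mathbb P(E)\le e^\eta\tilde{\mathbb P}(E)+\frac\delta4\le e^\eta\mathbb P'(E)+(e^\eta+1)\frac\delta4\le e^\varepsilon\mathbb P'(E)+\delta.\qquad\square$$

Lemmas 3.6 and 3.10 prove Theorem 3.1.

## 4 Consequences

Throughout this section $n,\varepsilon,\delta,W$ and $t_0$ are as in Section 3, and datasets have at most $n$ users.

### 4.1 Instance optimality

**Theorem 4.1.** *Let $\delta\le n^{-2}$ and*
$$\varepsilon'=\frac{\ln(1/\delta)}{4t_0}=\Omega\!\left(\frac{\varepsilon}{\log^2n\,\big(\log(1/\delta)+\log n\log\log n\big)}\right).$$
*For every $(\varepsilon',\delta)$-DP whole-bag algorithm $A$ and every dataset $D$,*
$$\Pr\big[A(D)\subseteq M_{t_0}(D)\big]\ge1-\delta^{1/4}.$$

*Proof.* By Theorem 2.1, $A(D)\subseteq U(K_{t_0}(D))$ except with probability at most $n\delta e^{\varepsilon't_0}\le\delta^{1/2}\delta^{-1/4}$. By Theorem 3.1, $M_{t_0}(D)$ always contains $U(K_{t_0}(D))$. $\square$

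### 4.2 Arbitrary closure operators

A *closure operator* on a set $\Omega$ is a monotone, idempotent map $\mathrm{cl}$ on the subsets of $\Omega$ with $A\subseteq\mathrm{cl}(A)$. Its values are the *closed sets*. Suppose that each user $u$ holds a set $A_u\subseteq\Omega$, and write $\mathrm{cl}(S)$ for the closure of $\bigcup_{u\in S}A_u$.

**Theorem 4.2.** *For every closure operator there is an $(\varepsilon,\delta)$-DP algorithm that outputs $\mathrm{cl}(S)$ for some $S\subseteq D$, with the following guarantee. If $R\subseteq D$, and deleting fewer than $t_0$ users from $R$ never changes $\mathrm{cl}(R)$, then the output always contains $\mathrm{cl}(R)$. Moreover, if $\delta\le n^{-2}$, the conclusion of Theorem 4.1 holds against every $(\varepsilon',\delta)$-DP algorithm that outputs the closure of a subset of its users.*

*Proof.* Let the items be the closed sets, and give user $u$ the bag
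$$B_u=\{G\text{ closed}: A_u\not\subseteq G\}.$$
Then $U(S)=\{G\text{ closed}:\mathrm{cl}(S)\not\subseteq G\}$. So $\mathrm{cl}(S)$ is the smallest closed set outside $U(S)$, and $U(S)\subseteq U(S')$ if and only if $\mathrm{cl}(S)\subseteq\mathrm{cl}(S')$. The hypothesis on $R$ says exactly that $R$ is $t_0$-stable. Algorithms that output the closure of a subset correspond to whole-bag algorithms, and the proof of Theorem 2.1 evaluates them only on subsets of $D$. Now apply Theorems 3.1 and 4.1. $\square$

The theorem needs no bound on rank, chain length or Littlestone dimension. It applies with the same $t_0$ to subgroups of any group, ideals of any ring, and deductive closure in any logic. For linear span it gives an additive privacy cost.

**Corollary 4.3.** *Let each user hold a vector in a vector space over any field. There is an $(\varepsilon,\delta)$-DP algorithm whose output is always a subspace of the span of the data with the following property. For every $d$, it contains every $d$-dimensional subspace $V$ that holds $d+t_0-1$ input vectors of which any $d$ span $V$.*

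*Proof.* After deleting fewer than $t_0$ of these vectors, the rest still span $V$. Apply Theorem 4.2. $\square$

### 4.3 All cores at once

The *core number* $\kappa(x)$ of an item is the largest $j$ with $x\in U(K_j(D))$, or $0$ if $x\notin U(D)$.

**Theorem 4.4.** *There is an $(\varepsilon,\delta)$-DP algorithm that outputs a function $\hat\kappa$, vanishing outside $U(D)$, such that always $|\hat\kappa(x)-\kappa(x)|\le t_0$ for all $x$, and $|\hat\kappa(x)-\kappa(x)|\le W$ whenever $\kappa(x)\ge t_0$.*

*Proof.* Run $M_t$ independently for every $t\le n$ of the form $t_0+m(W+1)$, where $m\ge0$ is an integer. Let $\hat\kappa(x)$ be the largest such $t$ with $x\in M_t(D)$, or $0$ if there is none. Accuracy follows from Theorem 3.1.

For privacy, fix neighbors $D$ and $D+e$, and let $j=\sup\{j':e\in K_{j'}(D+e)\}$.

- If $t>j+W$, then $e\notin\mathrm{Clean}(D+e)$. The two runs of $M_t$ start at the same state.
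- If $t<j$, then $K_{t+1}(D+e)-e$ is $t$-stable and covers $e$. By Lemma 3.6 every state of the walk on $D$ is covering. By Lemma 3.9 the two runs have the same output distribution.

At most one of the chosen values of $t$ lies in $[j,j+W]$, and that run is $(\varepsilon,\delta)$-DP. $\square$
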